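\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sig}{\mathfrak{S}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Root}{\mathrm{Root}}
\newcommand{\Grow}{\mathrm{Grow}}
\newcommand{\Stop}{\mathrm{Stop}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{Limits of Determinization for\\ Terminating Relational Horn Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
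\maketitle

\begin{abstract}
  Relational Horn logic (RHL) adds equations and existential variables to Datalog.
  Its evaluation chooses witnesses and yields models that are only weakly free.
  Epic partial Horn logic, the language of the Eqlog engine, names witnesses by function symbols and has free models.
  Suppose that an RHL theory has a finite weakly free model over every finite input.
  We ask whether it can be replaced by a theory over a larger signature whose free models restrict to such finite weakly free models.

  Our main result is that this can be impossible, whatever auxiliary sorts, functions and axioms are allowed.
  The counterexample consists of eleven equality-free sequents, and its evaluation terminates on every finite input if Datalog sequents take priority.
  Two positive results locate the obstruction.
  Over a finite signature, the finite weakly free models can always be chosen functorially, although they need not form a monad.
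  If the theory is moreover finite, equality-free and frontier-guarded, then Skolem functions and finitely many equations provide the desired replacement.
\end{abstract}

\section{Introduction}

A sequent of \emph{relational Horn logic} (RHL) is a Datalog rule whose conclusion may equate variables and may mention variables that are absent from the premise \citep{bidlingmaier}.
Such variables are read existentially.
For example, the sequent
\[
  E(x, y) \implies E(y, z) \land E(z, y)
\]
says that every vertex with an incoming edge has a partner to which it is joined in both directions.
To evaluate it on a graph $X$, we adjoin a new partner wherever one is missing.
The new vertices already have partners, so evaluation stops.
The result is a \emph{weakly free} model: every morphism from $X$ to a model extends to it, though perhaps in several ways.

The Eqlog engine does not accept this sequent.
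Its language is the \emph{epic} fragment of partial Horn logic (PHL), due to \citet{phl}, in which new elements arise only as values of partial functions.
Epic theories have free models, so the outcome of evaluation is unique up to isomorphism.
\citet{bidlingmaier} justifies this restriction by proving that every \emph{strong} RHL theory, i.e.\ every theory whose witnesses are unique, is equivalent to an epic one.
This leaves open how much is lost in comparison with theories that are not strong.

Our example is not strong, but we can name the partner of $y$ by a Skolem function:
\[
  E(x, y) \implies E(y, f(y)) \land E(f(y), y).
\]
Now evaluation produces $f(y), f(f(y)), \dots$ and diverges.
An equation repairs this:
\[
  f(f(y)) \dn \implies f(f(y)) \equiv y.
\]

\begin{proposition}
  \label{prop:example}
  The free model of the last two sequents over a finite graph $X$ is finite, and its underlying graph is a weakly free model of the original sequent.
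\end{proposition}
\begin{proof}
  For every vertex $y$ of $X$ with an incoming edge, adjoin a vertex $y'$ and the edges $(y, y')$ and $(y', y)$, and set $f(y) = y'$ and $f(y') = y$.
  Both sequents hold in the result.
  A graph morphism $a$ from $X$ to another model of the two sequents has the unique extension $y' \mapsto f(a(y))$.
  If the codomain of $a$ is merely a model of the original sequent, then we send $y'$ to any partner of $a(y)$.
\end{proof}

We call such a replacement a \emph{terminating determinization}.
It may use any number of auxiliary sorts, functions and axioms.
As in the example, it works in place: input and output are expressed by the same symbols.
This paper is about the following question.
\emph{Does every terminating RHL theory have a terminating determinization?}

In database theory, evaluation of RHL is known as the \emph{chase}, and weakly free models correspond to universal models.
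The core chase finds a finite universal model whenever one exists \citep{chase-revisited}.
Skolemization alone is much weaker.
If the Skolem chase of an equality-free theory always terminates, then its results have polynomial size \citep{marnette}, whereas the terminating restricted chase expresses all decidable queries that are closed under homomorphisms \citep{bourgaux}.
This comparison does not settle our question, because equations remove the polynomial bound: free semilattices are finite and have exponential size.
\citet{suciu} simulate the Skolem chase by equality saturation, and equality saturation by the restricted chase.
\citet{meyers} likewise use the chase to compute free models.
We are interested in the opposite passage, from the restricted chase to free models.
On the categorical side, the algebraic small object argument of \citet{garner} organizes weakly free objects into a monad, but, like Skolemization, it does not preserve finiteness.

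\textbf{Outline and Contributions.}
Section~\ref{sec:models} fixes terminology and defines determinization.

In Section~\ref{sec:obstruction}, we answer the question in the negative.
We exhibit an equality-free theory whose evaluation terminates on all finite inputs, in every order that gives priority to Datalog sequents.
It has no terminating determinization, not even an infinite one (Theorem~\ref{thm:obstruction} and Corollary~\ref{cor:obstruction}).

Free models depend functorially on the input, while evaluation of RHL does not, so one might suspect that functoriality is the obstacle.
Section~\ref{sec:functor} shows that it never is.
Over a finite signature, if all finite structures have finite weakly free models, then these models can be chosen functorially (Theorem~\ref{thm:functor}).
Consequently, an infinite epic theory can compute them if input and output are kept in separate sorts.

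In Section~\ref{sec:guarded}, we answer the question affirmatively for finite, equality-free, frontier-guarded theories.
There the method of Proposition~\ref{prop:example} always succeeds: it is enough to add finitely many equations between Skolem terms and their subterms (Theorem~\ref{thm:guarded}).
Our counterexample is weakly guarded, so this result does not extend to weakly guarded theories.

\section{Weakly Free Models}
\label{sec:models}

This section recalls what we need from \citet{bidlingmaier}.
We then define determinizations and isolate the one property of them that our negative result uses.

Fix a finite many-sorted relational signature $\sig$.
A \emph{structure} has a carrier set for each sort and a relation for each relation symbol, and morphisms preserve the relations.
We refer to the tuples in the relations as \emph{facts}.
An RHL \emph{formula} is a finite conjunction of atoms $r(v_1, \dots, v_n)$, $u \equiv v$ and $v \dn$, where the last atom holds of every element.
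The \emph{frontier} of a sequent $\mathcal{F} \implies \mathcal{G}$ consists of the variables common to $\mathcal{F}$ and $\mathcal{G}$, and the other variables of $\mathcal{G}$ are \emph{existential}.
The sequent holds in a structure if every interpretation of $\mathcal{F}$ extends to one of $\mathcal{F} \land \mathcal{G}$.
The models of a theory are closed under products.

\begin{definition}
  Let $T$ be an RHL theory.
  A morphism $\eta : X \to U$ is a \emph{weak reflection}, and $U$ is a \emph{weakly free model} over $X$, if $U$ is a model of $T$ and every morphism from $X$ to a model of $T$ factors through $\eta$.
  If the factorization is always unique, then $U$ is \emph{free}.
  We say that $T$ \emph{has finite weakly free models} if there is a finite weakly free model over every finite structure.
\end{definition}

To \emph{apply} a sequent at an interpretation of its premise, we adjoin a new element for each existential variable and impose the conclusion.
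Every morphism into a model extends along such a step.
Hence any model obtained from $X$ by applying sequents is weakly free over $X$.
The \emph{small object argument} applies all sequents at all interpretations simultaneously and repeats this.
It yields a chain $X = X_0 \to X_1 \to \cdots$ whose colimit is a weakly free model.

A theory is \emph{strong} if, in its models, interpretations of premises extend uniquely to conclusions.
Strong theories have free models over all structures.
PHL admits partial function symbols, and an atom holds only if its terms are defined.
Structures for PHL are called \emph{algebraic}.
A PHL theory is \emph{epic} if it has no existential variables.
When functions are replaced by their graphs, epic PHL theories become strong RHL theories \citep[Section~4]{bidlingmaier}.

Let $T'$ be a strong theory over a signature that extends $\sig$.
We regard an $\sig$-structure $X$ as an input for $T'$ by leaving the new sorts and relations empty.
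Write $F(X)$ for the free $T'$-model over $X$, and $W(X)$ for the $\sig$-structure underlying $F(X)$.

\begin{definition}
  \label{def:determinization}
  The strong theory $T'$ is a \emph{determinization} of $T$ if $\eta_X : X \to W(X)$ is a weak reflection for $T$ for every finite $\sig$-structure $X$.
  It is \emph{terminating} if $W(X)$ is finite for all such $X$.
\end{definition}

The definition is generous.
The theory $T'$ and its signature may be infinite, and so may the auxiliary sorts of $F(X)$.

\begin{remark}
  \label{rem:termination}
  If an epic theory over a finite signature has a finite free model $N$ over a finite structure $X_0$, then the small object argument in algebraic structures reaches $N$ after finitely many rounds.
  Indeed, for large $n$ the map $p : X_n \to N$ has a section $s$ that commutes with the maps from $X_0$.
  The map $X_0 \to X_n$ is an epimorphism because the sequents are epic, so $sp$ is the identity.
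  See \citet{meyers} and \citet{suciu} for versions of this fact.
\end{remark}

\begin{definition}
  The \emph{Skolemization} $T^\sk$ is the epic PHL theory obtained as follows.
  In each sequent $\mathcal{S}$ of $T$, replace each existential variable $y$ by $f_{\mathcal{S}, y}(\bar x)$, where $\bar x$ lists the frontier and $f_{\mathcal{S}, y}$ is a new function symbol.
\end{definition}

Every model of $T^\sk$ is a model of $T$, and every model of $T$ becomes a model of $T^\sk$ after a choice of witnesses.
Thus $T^\sk$ is always a determinization, and only termination is at issue.

\begin{definition}
  An \emph{extension system} for $T$ consists of a weak reflection $\eta_X : X \to W(X)$ for every finite $X$, and a morphism $a^* : W(X) \to W(Y)$ for all finite $X, Y$ and every $a : X \to W(Y)$, such that
  \[
    a^* \eta_X = a
    \qquad\text{and}\qquad
    (b^* a)^* = b^* a^*
  \]
  for all finite $Z$ and all $b : Y \to W(Z)$.
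\end{definition}

These are two of the three laws of a monad in extension form \citep{manes}.

\begin{proposition}
  \label{prop:extension}
  The weak reflections given by a determinization of $T$ form an extension system.
\end{proposition}
\begin{proof}
  A morphism $a : X \to W(Y)$ extends uniquely to a morphism $F(X) \to F(Y)$.
  Let $a^*$ be its restriction to $\sig$.
  Both sides of the second law are restrictions of morphisms $F(X) \to F(Z)$ that extend $b^* a$, so they agree.
\end{proof}

\section{An Obstruction to Determinization}
\label{sec:obstruction}

We introduce the counterexample in Section~\ref{subsec:theory} and prove that its evaluation terminates.
In Section~\ref{subsec:witnesses}, we show that every extension system for it takes an infinite value.

\subsection{Syntax and Evaluation}
\label{subsec:theory}

\begin{definition}
  The theory $T_0$ has a sort of \emph{nodes}, with variables $x, y, r$, and a sort of \emph{times}, with variables $c, d, e$.
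  It has four sequents with existential variables,
  \begin{align}
    \Out(x) &\implies E(x, y) \label{s:out} \\
    x \dn &\implies \Root(x, r) \land \Root(r, r) \label{s:root} \\
    \Grow(x, c) \land \Root(x, r) &\implies E(x, y) \land \Root(y, r) \label{s:grow} \\
    \Stop(x, c) &\implies E(x, y) \land E(y, y) \label{s:stop}
  \end{align}
  and seven \emph{Datalog sequents}, which have none:
  \begin{align}
    E(x, y) &\implies \Out(x) \label{s:edge} \\
    \Root(x, r) \land c \dn &\implies \Grow(r, c) \label{s:start} \\
    \Grow(x, c) \land E(x, y) \land c < d &\implies \Grow(y, d) \label{s:grow-edge} \\
    \Stop(x, c) \land E(x, y) &\implies \Stop(y, c) \label{s:stop-edge} \\
    \Stop(x, c) \land \Root(x, r) \land c < d &\implies \Stop(r, d) \label{s:stop-root} \\
    c < d \land d < e &\implies c < e \label{s:trans} \\
    c < c \land x \dn &\implies E(x, x) \land \Root(x, x). \label{s:brake}
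  \end{align}
\end{definition}

The theory offers two ways to continue along $E$.
Sequent~\eqref{s:grow} grows a path that keeps its root, for as many steps as there are times.
Sequent~\eqref{s:stop} leads into a loop at once, but the loop then needs a root of its own.
Sequent~\eqref{s:out} plays almost no part in evaluation.
Its purpose is to force a determinization to use a single successor function in both situations.
Sequent~\eqref{s:brake} disposes of inputs with cyclic time, in the manner of the emergency brakes of \citet{power} and \citet{bourgaux}.

A \emph{run} repeatedly applies a sequent at an interpretation of its premise that does not yet extend to its conclusion.
It is \emph{Datalog-first} if it applies \eqref{s:out}--\eqref{s:stop} only when \eqref{s:edge}--\eqref{s:brake} are satisfied.
This is the Datalog-first restricted chase \citep{power}.

\begin{proposition}
  \label{prop:terminates}
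  Every Datalog-first run of $T_0$ on a finite structure is finite.
  In particular, $T_0$ has finite weakly free models.
\end{proposition}
\begin{proof}
  No sequent creates times, and every step adds a node or a fact.
  It thus suffices to show that only finitely many nodes are created.

  Suppose that the relation $<$ of the input has a cycle.
  Once the Datalog sequents hold, every node $x$ satisfies $E(x, x)$ and $\Root(x, x)$.
  Then $x$ is its own witness in \eqref{s:out}--\eqref{s:stop}, and no node is created.

  Now suppose that $<$ is acyclic.
  Choose $h \geq 0$ and a map $\hgt$ from times to $\{0, \dots, h\}$ such that $c < d$ implies $\hgt(c) < \hgt(d)$.
  Sequent~\eqref{s:trans} preserves this property, so \eqref{s:brake} is never applied.
  Every new node comes from an application of one of \eqref{s:out}--\eqref{s:stop}, and we call the interpretation of $x$ its \emph{parent}.
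  Assign to each node a pair $(\alpha, \beta)$ of natural numbers:
  \begin{itemize}
    \item Input nodes receive $(0, 0)$.
    \item A node created by \eqref{s:root} with parent $x$ receives $(\alpha(x) + 1, 0)$.
    \item Any other new node with parent $x$ receives $(\alpha(x), \beta(x) + 1)$.
  \end{itemize}
  The following invariants hold throughout the run:
  \begin{enumerate}
    \item[(a)] If $E(x, y)$, then $\alpha(y) = \alpha(x)$ and $\beta(y) \leq \beta(x) + 1$.
    \item[(b)] If $\Root(x, r)$, then $\alpha(r) \leq \alpha(x) + 1$ and $\beta(r) = 0$.
    \item[(c)] If $\Root(x, r)$ and $\alpha(x) > 0$, then $\Root(r, r)$.
    \item[(d)] If $\Grow(x, c)$, then $\beta(x) \leq \hgt(c)$.
    \item[(e)] If $\Stop(x, c)$, then $\alpha(x) \leq \hgt(c)$.
  \end{enumerate}
  They are trivial for the input.
  New $E$-facts and $\Root$-facts come only from \eqref{s:out}--\eqref{s:stop} and satisfy (a)--(c) by the definition of $\alpha$ and $\beta$; for \eqref{s:grow}, the fact $\Root(y, r)$ inherits (b) and (c) from $\Root(x, r)$.
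  Sequents \eqref{s:start} and \eqref{s:grow-edge} preserve (d) by (b) and (a), respectively.
  Sequents \eqref{s:stop-edge} and \eqref{s:stop-root} preserve (e) by (a) and (b), respectively.

  A new node satisfies $\Out$ only if it has an outgoing edge.
  Hence \eqref{s:out} is applied only at input nodes, and the nodes it creates receive $(0, 1)$.
  By (d), nodes created by \eqref{s:grow} have $\beta \leq h + 1$.
  A node created by \eqref{s:stop} has a loop, so \eqref{s:stop} is not applied at it again.
  Thus $\beta \leq h + 2$ for all nodes.

  Sequent~\eqref{s:root} is never applied at a node created by \eqref{s:root}.
  By (c), it is applied at a node created by \eqref{s:grow} only if that node has $\alpha = 0$.
  Input nodes and nodes created by \eqref{s:out} have $\alpha = 0$, and nodes created by \eqref{s:stop} have $\alpha \leq h$ by (e).
  Thus $\alpha \leq h + 1$ for all nodes.

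  The pair $(\alpha, \beta)$ increases lexicographically from parent to child, so the forest of nodes has bounded depth.
  Each of \eqref{s:out}, \eqref{s:root} and \eqref{s:stop} is applied at most once at a node $x$.
  Sequent~\eqref{s:grow} is applied at most once for each $r$ with $\Root(x, r)$.
  There are finitely many such $r$: those present when $x$ first appears, and at most one added by \eqref{s:root}.
  So the forest is finitely branching, hence finite.

  A maximal run ends in a finite model, which is weakly free over the input.
\end{proof}

\subsection{Witness Functions}
\label{subsec:witnesses}

Fix an extension system $W$ for $T_0$.
We use the same name for an element of $X$ and for its image in $W(X)$.
However the system was constructed, it provides Skolem functions for the first two sequents.

\begin{proposition}
  \label{prop:witnesses}
  Each $W(Y)$ carries a function $\nxt$, defined on the nodes that satisfy $\Out$, and a function $\rt$, defined on all nodes, such that
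  \[
    E(v, \nxt(v))
    \qquad\text{and}\qquad
    \Root(v, \rt(v)).
  \]
  Both functions commute with all morphisms of the form $b^*$.
\end{proposition}
\begin{proof}
  Let $P$ consist of one node $x$ and the fact $\Out(x)$.
  By \eqref{s:out}, we can fix a node $y$ of $W(P)$ with $E(x, y)$.
  A node $v$ of $W(Y)$ with $\Out(v)$ determines a morphism $a_v : P \to W(Y)$, and we set $\nxt(v) = a_v^*(y)$.
  Since $a_v^*(x) = v$, we have $E(v, \nxt(v))$.
  For $b : Y \to W(Z)$, we have $b^* a_v = a_{b^*(v)}$ and therefore
  \[
    b^*(\nxt(v)) = b^* a_v^*(y) = (b^* a_v)^*(y) = \nxt(b^*(v)).
  \]
  The construction of $\rt$ is the same, using \eqref{s:root} and the structure with one node and no facts.
\end{proof}

Let $X_\Stop$ consist of a node $x$, a time $c$ and the fact $\Stop(x, c)$.
Let $Y_n$ consist of a node $x$ and the times $0, \dots, n$ in their usual order, with no further facts.
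Let $Z_n$ be $Y_n$ together with the fact $\Stop(x, 0)$.

\begin{theorem}
  \label{thm:obstruction}
  For every extension system $W$ for $T_0$, either $W(X_\Stop)$ is infinite or $W(Y_n)$ is infinite for some $n$.
\end{theorem}
\begin{proof}
  Assume that all these structures are finite.
  We derive one identity from $X_\Stop$ and another from a suitable $Y_n$, and show that they cannot both hold in a weakly free model over a suitable $Z_m$.

  \emph{The first identity.}
  If $\Stop(v, c)$ holds, then $\Out(v)$ holds by \eqref{s:stop} and \eqref{s:edge}, and $\Stop(\nxt(v), c)$ holds by \eqref{s:stop-edge}.
  So all iterates $\nxt^i(x)$ are defined in $W(X_\Stop)$.
  By finiteness, there are $0 \leq p < n$ with $\nxt^p(x) = \nxt^n(x)$.
  Any fact $\Stop(v, c)$ in any $W(Y)$ determines a morphism $a : X_\Stop \to W(Y)$.
  Applying $a^*$ and Proposition~\ref{prop:witnesses}, we find that
  \begin{equation}
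    \label{eq:cycle}
    \Stop(v, c) \text{ implies } \nxt^p(v) = \nxt^n(v).
  \end{equation}

  \emph{The second identity.}
  Consider $W(Y_n)$ for this $n$.
  Every node $v$ satisfies $\Grow(\rt(v), 0)$ by \eqref{s:start}.
  If $\Grow(u, i)$ holds and $i < n$, then $\Out(u)$ holds by \eqref{s:root}, \eqref{s:grow} and \eqref{s:edge}, and $\Grow(\nxt(u), i + 1)$ holds by \eqref{s:grow-edge}.
  Hence
  \[
    g(v) = \nxt^n(\rt(v))
  \]
  is defined for all nodes of $W(Y_n)$.
  By finiteness, there are $n \leq j < m$ with $g^j(x) = g^m(x)$.
  Let $b$ be the composite $Y_n \subseteq Z_m \to W(Z_m)$.
  Applying $b^*$, we see that the nodes $v_i = g^i(x)$ are defined in $W(Z_m)$ and that
  \begin{equation}
    \label{eq:repeat}
    v_j = v_m.
  \end{equation}

  \emph{Cycles in $W(Z_m)$.}
  We have $\Stop(v_0, 0)$.
  By induction, \eqref{s:stop-root} and \eqref{s:stop-edge} give $\Stop(\rt(v_{i - 1}), i)$ and $\Stop(v_i, i)$ for $1 \leq i \leq m$.
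  Applying \eqref{eq:cycle} to $\rt(v_{i - 1})$ shows that each of $v_1, \dots, v_m$ lies on a closed $E$-walk of length $n - p > 0$.

  \emph{A separating model.}
  Let $M$ have the natural numbers as times, in their usual order.
  Its nodes are the pairs $(k, l)$ with $k \in \mathbb{N}$ and $l \in \mathbb{N} \cup \{\infty\}$.
  The node $(k, l)$ has edges to $(k, l + 1)$ and to $(k, \infty)$, where $\infty + 1 = \infty$.
  Its only root is $(k, 0)$ if $l$ is finite, and $(k + 1, 0)$ if $l = \infty$.
  The relations $\Out$, $\Grow$ and $\Stop$ hold of all tuples.
  Then $M$ is a model of $T_0$.
  Indeed, $(k, l + 1)$ is a witness for \eqref{s:out} and \eqref{s:grow}, the root of $(k, l)$ is a witness for \eqref{s:root}, and $(k, \infty)$ is a witness for \eqref{s:stop}.
  Sequents \eqref{s:edge}--\eqref{s:trans} are immediate, and \eqref{s:brake} is vacuous.

  There is a morphism $Z_m \to M$, so weak freeness gives a morphism $\varphi : W(Z_m) \to M$.
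  The only nodes of $M$ on closed $E$-walks of positive length are the $(k, \infty)$.
  Thus $\varphi(v_i) = (k_i, \infty)$ for some $k_i$, for $1 \leq i \leq m$.
  It follows that $\varphi(\rt(v_i)) = (k_i + 1, 0)$.
  Edges of $M$ preserve the first coordinate, so $k_{i + 1} = k_i + 1$ for $1 \leq i < m$.
  Hence $v_1, \dots, v_m$ are pairwise distinct.
  Since $1 \leq j < m$, this contradicts \eqref{eq:repeat}.
\end{proof}

\begin{corollary}
  \label{cor:obstruction}
  The theory $T_0$ has finite weakly free models, but it has no terminating determinization.
  Nor is there a monad on the category of finite structures whose unit consists of weak reflections for $T_0$.
\end{corollary}
\begin{proof}
  Combine Propositions \ref{prop:terminates} and \ref{prop:extension} with Theorem~\ref{thm:obstruction}.
  A monad $(W, \eta, \mu)$ as in the statement would give the extension system $a^* = \mu_Y \circ W(a)$.
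\end{proof}

\section{Functorial Weak Reflections}
\label{sec:functor}

In this section, we show that finite weakly free models can always be arranged into a functor.
The usual constructions do not achieve this.
The small object argument is functorial but often infinite, and minimal solutions are in general not functorial; compare \citet{hulls}.
We first obtain functoriality for embeddings of ordered structures, by the induction over latching objects familiar from model categories \citep[Section~5.1]{hovey}.
A product over all ordered quotients then takes care of arbitrary morphisms.

Fix an RHL theory $T$ over $\sig$ that has finite weakly free models.
It may be infinite and may contain equations.

\subsection{Ordered Structures}

\begin{definition}
  The objects of the category $\Ord$ are the structures whose carriers partition a set $\{1, \dots, n\}$ with $n \geq 0$, where empty carriers are allowed.
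  Its morphisms are the order-preserving isomorphisms onto induced substructures.
\end{definition}

Each subset $S$ of an object $A$ is the image of exactly one morphism of $\Ord$ into $A$, which we write as $A_S \to A$.
We have $A_A = A$, and inclusions $S \subseteq S'$ give morphisms $A_S \to A_{S'}$.

\begin{proposition}
  \label{prop:ordered}
  There is a functor $U$ from $\Ord$ to finite models of $T$, together with weak reflections $u_A : A \to U(A)$ that are natural in $A$.
\end{proposition}
\begin{proof}
  We proceed by induction on the number of elements.
  Suppose that $U$ and $u$ are defined on all objects smaller than $A$ and on the morphisms between them.
  Let $L(A)$ be the colimit of the diagram formed by the morphisms
  \[
    A_S \to A,
    \qquad
    A_S \to U(A_S),
    \qquad
    U(A_S) \to U(A_{S'})
  \]
  for $S \subseteq S' \subsetneq A$.
  As a finite colimit of finite structures, $L(A)$ is finite.
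  Choose a weak reflection $L(A) \to U(A)$ with $U(A)$ finite.
  Composing it with the colimit maps defines $u_A$ and the morphisms $U(A_S) \to U(A)$.
  The colimit cocone commutes, so $U$ remains a functor and $u$ remains natural.

  Let $a : A \to M$ be a morphism to a model.
  We construct morphisms $a_S : U(A_S) \to M$ for all $S \subseteq A$ that extend the restrictions of $a$ and are compatible with inclusions of subsets.
  Treat the subsets in order of size.
  The restriction of $a$ to $A_S$ and the morphisms already chosen for the proper subsets of $S$ induce a morphism $L(A_S) \to M$.
  Let $a_S$ be an extension of it along the weak reflection $L(A_S) \to U(A_S)$.
  In the end, $a_A u_A = a$.
\end{proof}

\subsection{Arbitrary Morphisms}

\begin{theorem}
  \label{thm:functor}
  Let $T$ be an RHL theory over a finite signature that has finite weakly free models.
  Then there are a functor $W$ from finite structures to finite models of $T$ and weak reflections $\eta_X : X \to W(X)$ that are natural in $X$.
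  If $T$ is finite, then $W$ and $\eta$ can be chosen computable.
\end{theorem}
\begin{proof}
  Let $Q(X)$ be the set of morphisms $q : X \to A_q$ that are surjective on carriers and have codomain in $\Ord$.
  This set is finite because the signature is finite.
  Define
  \[
    W(X) = \prod_{q \in Q(X)} U(A_q),
    \qquad
    \pi_q \, \eta_X = u_{A_q} \, q,
  \]
  where $\pi_q$ denotes the projection.
  Then $W(X)$ is a finite model.

  Let $f : X \to Y$ and $q \in Q(Y)$.
  Passing to the image of $qf$, we obtain a unique factorization $qf = i q'$ with $q' \in Q(X)$ and $i$ in $\Ord$.
  Define $W(f)$ by
  \[
    \pi_q \, W(f) = U(i) \, \pi_{q'}.
  \]
  This assignment preserves identities.
  If $g : Z \to X$ and $q' g = i' q''$ is the corresponding factorization, then $q f g = (i i') q''$ is the factorization of $qfg$.
  Hence $W(fg) = W(f) W(g)$.
  Naturality of $\eta$ follows from
  \[
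    \pi_q \, W(f) \, \eta_X = U(i) \, u_{A_{q'}} \, q' = u_{A_q} \, i q' = u_{A_q} \, q f = \pi_q \, \eta_Y f.
  \]

  Any enumeration of the elements of $X$ gives an isomorphism $q \in Q(X)$.
  By Proposition~\ref{prop:ordered}, every morphism from $X$ to a model factors through $u_{A_q} q = \pi_q \eta_X$.
  So $\eta_X$ is a weak reflection.

  Finally, let $T$ be finite.
  The only step that is not evidently effective is the choice of a finite weak reflection of a finite structure $L$.
  The stages $L_n$ of the small object argument on $L$ are finite and computable.
  A morphism $L \to N$ to a finite model is a weak reflection if and only if, for some $n$, there is a morphism $N \to L_n$ that commutes with the maps from $L$.
  The condition is sufficient because morphisms from $L$ to models extend to $L_n$.
  It is necessary because a weakly free $N$ maps to the colimit of the $L_n$, and $L$ and $N$ are finite.
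  An exhaustive search therefore finds a finite weak reflection.
\end{proof}

By Corollary~\ref{cor:obstruction}, the functor $W$ cannot always be made into a monad with unit $\eta$.
The difference is that a determinization reads its own output as further input.
The next result shows that the obstruction disappears when this is prevented.

\begin{corollary}
  \label{cor:separate}
  Let $T$ and $W$ be as in Theorem~\ref{thm:functor}.
  There is an epic PHL theory, in general infinite, whose signature contains disjoint input and output copies of $\sig$, and whose free model over a finite input $X$ has input part $X$ and output part $W(X)$.
\end{corollary}
\begin{proof}
  For $A \in \Ord$ with $n$ elements, let $\mathcal{D}_A(v_1, \dots, v_n)$ be the formula that lists the elements and facts of $A$ in the input copy.
  For each $w \in W(A)$, introduce a function symbol $f_{A, w}$ with arguments $v_1, \dots, v_n$ and with values in the output copy of the sort of $w$.
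  Take the sequents
  \begin{align*}
    \mathcal{D}_A(\bar v) &\implies f_{A, w}(\bar v) \dn \\
    \mathcal{D}_A(\bar v) &\implies r(f_{A, w_1}(\bar v), \dots, f_{A, w_l}(\bar v)) \\
    \mathcal{D}_B(\bar v) &\implies f_{A, w}(v_{h(1)}, \dots, v_{h(n)}) \equiv f_{B, W(h)(w)}(\bar v)
  \end{align*}
  for all elements $w$ and facts $r(w_1, \dots, w_l)$ of $W(A)$, and all morphisms of structures $h : A \to B$ with $B \in \Ord$.

  We may assume that $X \in \Ord$.
  The pair $(X, W(X))$ becomes a model if we set $f_{A, w}(a(1), \dots, a(n)) = W(a)(w)$ for every morphism $a : A \to X$.
  Consider a morphism from $X$ to the input part of another model, given by a tuple $\bar e$.
  Any extension to $(X, W(X))$ must send $w$ to $f_{X, w}(\bar e)$.
  The three families of sequents say that this map is defined, preserves relations and preserves functions, respectively.
\end{proof}

\section{Frontier-Guarded Theories}
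\label{sec:guarded}

In $T_0$, the witnesses required at a node depend on arbitrarily long chains of times.
We now show that terminating determinizations exist under a standard syntactic condition that keeps such dependencies local \citep{baget}.

\begin{definition}
  A sequent is \emph{frontier-guarded} if its frontier is empty or occurs within a single atom of the premise, called the \emph{guard}.
  A theory is frontier-guarded if all its sequents are.
\end{definition}

Fix a finite frontier-guarded theory $T$ over $\sig$ that contains no equality atoms and has finite weakly free models.
Let $k \geq 1$ bound both the arities in $\sig$ and the number of variables in each premise.
The set \emph{generated} by a subset of an algebraic structure is its closure under the functions, wherever these are defined.
We call a subset \emph{small} if it has at most $k$ elements.

\subsection{Bounded Skolem Functions}

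We first find Skolem functions that generate only boundedly many elements.
The proof assembles a model from local pieces, a familiar technique for guarded rules \citep{cali, hernich}.

\begin{proposition}
  \label{prop:bounded}
  There is a number $b$ with the following property.
  Every model $M$ of $T$ is, as an $\sig$-structure, a retract of a model $M'$ of $T^\sk$ in which every small subset generates at most $b$ elements.
\end{proposition}
\begin{proof}
  Let $B \subseteq M$ be small.
  Consider the induced substructures of $M$ that consist of $B$ and at most $k$ further elements.
  Up to isomorphisms fixing $B$ pointwise, their number is bounded in terms of $\sig$ and $k$.
  Choose one representative of each class, and let $C_B$ be the substructure induced on their union.
  Choose a weak reflection $C_B \to U_B$ with $U_B$ as small as possible.
  The size of $C_B$ is bounded, so the size of $U_B$ is at most some $b_0$ that depends only on $T$.
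  The inclusion $C_B \subseteq M$ extends to a morphism $p_B : U_B \to M$.
  In particular, $C_B \to U_B$ is injective, and we regard $B$ as a subset of $U_B$.

  Let $M'$ be obtained by gluing each $U_B$ to $M$ along $B$.
  Thus the sets $U_B \setminus B$ are disjoint from $M$ and from each other, and the facts of $M'$ are those of $M$ and those of the $U_B$.
  The morphisms $p_B$ combine to a retraction $p : M' \to M$.

  Let $I$ be an interpretation of a premise in $M'$ that maps the frontier into some $U_B$.
  We claim that the premise has an interpretation $J$ in $U_B$ that agrees with $I$ on the frontier.
  Let $D \subseteq M$ be induced on $B$ and the values of $pI$.
  By the choice of $C_B$, there is a morphism $s : D \to C_B \to U_B$ that fixes $B$.
  Set
  \[
    J(v) =
    \begin{cases}
      I(v) & \text{if } I(v) \in U_B, \\
      s(p(I(v))) & \text{otherwise.}
    \end{cases}
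  \]
  Consider a relation atom of the premise.
  If $I$ maps it to a fact of $U_B$, then $J$ agrees with $I$ on it.
  Otherwise $I$ maps it to a fact of $M$ or of some $U_{B'}$ with $B' \neq B$.
  Then those of its entries that lie in $U_B$ lie in $B$, so $J$ agrees with $spI$ on the atom.
  In both cases, $J$ maps the atom to a fact of $U_B$.
  This proves the claim.

  Now let $\bar a$ be the tuple of frontier values of an interpretation of a premise in $M'$.
  If $\bar a$ lies in $M$, let $B(\bar a)$ be its set of entries.
  Otherwise some entry lies in a set $U_B \setminus B$.
  Because of the guard, all entries then lie in $U_B$, and we let $B(\bar a) = B$.
  In both cases, the claim applies to $U_{B(\bar a)}$.
  Since this structure is a model of $T$, it contains witnesses for the conclusion.
  We take them as the values at $\bar a$ of the Skolem functions of the sequent, and leave these functions undefined at all other tuples.
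  This makes $M'$ a model of $T^\sk$.

  Finally, consider a small subset of $M'$.
  Each of its elements lies in some $U_B$.
  Choose one such $B$ per element and let $Z$ be their union, so that $|Z| \leq k^2$.
  Let $G$ be the union of the $U_B$ over all small $B \subseteq Z$.
  It contains the given subset, and $G \cap M = Z$.
  If a Skolem function is defined at a tuple $\bar a$ in $G$, then $B(\bar a) \subseteq Z$, so the value lies in $G$.
  Hence we can take $b = 2^{k^2} b_0$.
\end{proof}

\subsection{Subterm Equations}

A bound on generated sets can be turned into equations by a pumping argument.

\begin{proposition}
  \label{prop:equations}
  For every $b$, there is a finite set $\mathcal{E}_b$ of sequents $t \dn \implies t \equiv t'$ over the signature of $T^\sk$, with $t'$ a subterm of $t$, such that the following hold for all algebraic structures $N$:
  \begin{enumerate}
    \item If every small subset of $N$ generates at most $b$ elements, then $N$ satisfies $\mathcal{E}_b$.
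    \item If $N$ satisfies $\mathcal{E}_b$, then every small subset of $N$ generates a finite set.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Fix $k$ variables of each sort.
  We consider only terms in at most $k$ of these variables.
  A \emph{test} is an algebraic structure with at most $b$ elements, together with an interpretation of some of the variables.
  Call two terms of the same sort \emph{similar} if, in every test, they are both undefined or have the same value.
  There are finitely many tests up to isomorphism, so the number $d$ of similarity classes is finite.
  Let $\mathcal{E}_b$ consist of the sequents $t \dn \implies t \equiv t'$ where $t$ has depth at most $d$ and $t'$ is a subterm similar to $t$.
  Here variables and constants have depth $0$.

  1. Let $t$ be defined under some interpretation in $N$.
  The values of its variables generate a substructure with at most $b$ elements.
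  This is a test, so $t$ and $t'$ have the same value.

  2. An element generated by a small subset is the value of a term whose variables are interpreted in that subset.
  Choose such a term of least size.
  If its depth is at least $d$, then it has a subterm $t_0$ of depth exactly $d$, and there is a chain $t_0, \dots, t_d$ in which each term is a proper subterm of the previous one.
  Two of them, say $t_i$ and $t_j$ with $i < j$, are similar.
  By $\mathcal{E}_b$, they have the same value, and replacing $t_i$ by $t_j$ contradicts minimality.
  So the depth is less than $d$, and there are finitely many such terms.
\end{proof}

\begin{theorem}
  \label{thm:guarded}
  Let $T$ be a finite, equality-free, frontier-guarded RHL theory over a finite signature.
  Then the following are equivalent:
  \begin{enumerate}
    \item $T$ has finite weakly free models.
    \item $T$ has a terminating determinization.
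    \item For some $b$, the finite epic PHL theory $T^\sk \cup \mathcal{E}_b$ is a determinization of $T$, and its free model over every finite algebraic structure is finite.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The implications from 3 to 2 and from 2 to 1 hold by definition.
  Assume 1, take $b$ from Proposition~\ref{prop:bounded}, and let $T' = T^\sk \cup \mathcal{E}_b$.

  Let $N$ be the free $T'$-model over a finite $\sig$-structure $X$.
  It is a model of $T$.
  Let $a : X \to M$ be a morphism to a model of $T$, and let $M \subseteq M'$ and $p : M' \to M$ be as in Proposition~\ref{prop:bounded}.
  By Proposition~\ref{prop:equations}, $M'$ is a model of $T'$, so $a$ extends to a morphism $N \to M'$.
  Its composite with $p$ is an extension of $a$ to a morphism of $\sig$-structures $N \to M$.
  Thus $T'$ is a determinization.

  Now let $N$ be the free $T'$-model over any finite algebraic structure $X$.
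  A \emph{piece} is a subset of $N$ generated by the image of a small subset of $X$.
  There are finitely many pieces, and each is finite by Proposition~\ref{prop:equations}.
  Define a structure $N_0$ on their union.
  Its $\sig$-facts are those facts of $N$ that lie within a single piece, and its function graphs are the restrictions of those of $N$.
  The morphism $X \to N$ factors through $N_0$ because the arities in $\sig$ are at most $k$.

  The structure $N_0$ satisfies $\mathcal{E}_b$.
  Indeed, if $t$ is defined in $N_0$, then so is its subterm $t'$, and both have the same values as in $N$.
  To see that $N_0$ satisfies $T^\sk$, consider an interpretation of a premise in $N_0$.
  Because the sequent is frontier-guarded, the frontier values lie in a single piece.
  The conclusion holds in $N$, and it mentions only the frontier values and Skolem functions applied to them.
  All of these lie in that piece, so the conclusion holds in $N_0$.

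  By freeness, there is a morphism $N \to N_0$ whose composite with $N_0 \to N$ is the identity.
  Hence $N$ is finite.
\end{proof}

By Remark~\ref{rem:termination}, evaluation of the theory in condition~3 terminates on every finite input.

\begin{remark}
  In every premise of $T_0$, all node variables occur within a single atom, and no sequent creates times.
  If sort quantifications are read as unary atoms, then $T_0$ is therefore \emph{weakly guarded} in the sense of \citet{cali}.
  Moreover, its four existential sequents are frontier-guarded.
  By Corollary~\ref{cor:obstruction}, Theorem~\ref{thm:guarded} thus fails for weakly guarded theories, and it also fails if guards are required only of sequents with existential variables.
\end{remark}

\end{document}
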